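# How far one likelihood ratio goes: a universal Neyman–Pearson lemma for composite hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a simple hypothesis, one likelihood ratio serves every concave utility of evidence. For a composite hypothesis, the optimal likelihood ratio changes with the utility. We determine what is lost by using only one. For every composite hypothesis and simple alternative, we show that there is a likelihood ratio whose non-decreasing transformations are optimal up to a factor $O(\sqrt{\log(1/\alpha)})$ in evidence. This holds simultaneously for all $\alpha$ and all concave utilities that value evidence up to $1/\alpha$. The rate is sharp, even with randomization, and a bounded factor can require $\exp(c\sqrt{\log(1/\alpha)})$ different statistics. The log-optimal likelihood ratio can lose a factor of order $1/\alpha$. Against some composite alternatives, every statistic loses a power of $1/\alpha$.

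## 1 Introduction

The Neyman–Pearson lemma makes two claims about testing $P$ against $Q$. The first is that an optimal test thresholds a likelihood ratio. The second is that the same likelihood ratio works at every level.

Koning (2024) extends both claims to e-values. He scores an e-value $\varepsilon$ by its expected utility $\mathrm E^Q[U(\varepsilon)]$, and finds optimizers of the form
$$\varepsilon^*=f_U\Big(\frac{dQ}{dP}\Big),\qquad f_U\text{ non-decreasing}.$$
A statistician can therefore report one number, and leave the choice of $f_U$ to the reader.

For a composite hypothesis $H$, he recovers the first claim without assumptions on $H$:
$$\varepsilon^*=f_U\Big(\frac{dQ}{dP_U}\Big).$$
The second claim is lost, because $P_U$ depends on the utility. Two readers may now disagree on which of two data sets is the stronger evidence. His closing discussion points out that one would have to report a whole family of likelihood ratios, and asks how far the theory extends to composite alternatives.

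We determine how much of the second claim survives.

### 1.1 A universal likelihood ratio

Suppose we report a statistic $T$, and each reader turns it into a valid e-value by a non-decreasing transformation. We call the factor of evidence that the worst-served reader loses the *price* of $T$.

Our main result is that, among readers who value evidence up to $1/\alpha$,
$$\sup_{(H,Q)}\ \inf_T\ \text{price}(T)\ \asymp\ \sqrt{\log(e/\alpha)}.$$
The upper bound is attained by one non-randomized likelihood ratio, which depends on neither $\alpha$ nor the utility. It requires no assumptions on $H$, $Q$ or the sample space.

If evidence grows exponentially in a sample size $n$, this is a loss of $\frac12\log n+O(1)$ in log-evidence.

### 1.2 Contributions to the e-value literature

To our knowledge, this is the first sharp account of utility-independent optimality for arbitrary composite hypotheses.

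It also separates e-values from tests. If every reader only wants power at some fixed level, a randomized statistic with bounded price always exists. The unbounded price comes from readers who trade off many levels against each other.

We further show that two natural remedies do not remove the loss. Reporting a moderate number of statistics does not improve its order. Reporting the log-optimal e-value can have nearly the same price as reporting a constant.

Finally, we give a negative answer for this part of the theory under composite alternatives. There, the worst-case price is polynomial in $1/\alpha$, even for a simple hypothesis.

### 1.3 Related literature

Exact results require special structure. Huber and Strassen (1973) obtain one likelihood ratio for all levels when the hypotheses are generated by 2-alternating capacities. Given such a least favorable pair, Saha and Ramdas (2026) show that many constrained optimal e-values are transformations of its likelihood ratio.

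Without this structure, exact results fail. Stein (1951) shows that most powerful tests need not be nested. Gül (2026) gives a pair that is least favorable for every Chernoff affinity but not for another convex criterion. These works do not bound the resulting loss.

Assumption-free results treat one criterion at a time. Larsson, Ramdas and Ruf (2025) treat log utility, following Grünwald, de Heide and Koolen (2024), and Koning (2024) treats general utilities. Ram, Larsson, Ruf and Ramdas (2026) prove duality for log utility against composite alternatives.

The best general bound that we can extract from earlier work has order $\log(1/\alpha)$. It combines one optimizer for each scale, as in the simultaneous optimization of Goel and Meyerson (2006); see Remark 2.

Our lower bound borrows its mechanism from the square-root lower bound for oblivious routing of Azar et al. (2004): a choice between two options must be fixed before the demand is known. Our upper bound uses the fixed-point lemma of Knaster, Kuratowski and Mazurkiewicz (1929), and a Komlós argument as in Larsson, Ramdas and Ruf (2025).

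## 2 From utilities to the price of a statistic

### 2.1 Background: e-values and utilities

Let $H$ be a non-empty set of probability measures on a measurable space $\mathcal X$, and let $Q$ be a probability measure. For measurable $X:\mathcal X\to[0,\infty]$, we write
$$\|X\|:=\sup_{P\in H}\mathrm E^P[X].$$
An e-value $\varepsilon$ is *valid* if $\|\varepsilon\|\le1$.

A *utility* is a concave, non-decreasing and continuous function $U:[0,\infty]\to[-\infty,\infty]$ that is finite on $(0,\infty)$. For $\alpha\in(0,1]$, the class $\mathcal U_\alpha$ contains the utilities that are constant on $[1/\alpha,\infty]$. It includes the Neyman–Pearson utility $z\wedge1/\alpha$ and the capped power utilities of Koning (2024).

We write $X\succeq X'$ if
$$\mathrm E^Q[X\wedge t]\ge \mathrm E^Q[X'\wedge t]\quad\text{for every }t\in(0,\infty).$$
This is the increasing concave order. It implies $\mathrm E^Q[U(X)]\ge \mathrm E^Q[U(X')]$ for every utility for which both sides are defined (Shaked and Shanthikumar, 2007, Section 4.A).

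We use three notions from Larsson, Ramdas and Ruf (2025).

- The alternative decomposes as $Q=Q_a+Q_s$. Here $Q_s$ is carried by an event that is null under every $P\in H$, and $Q_a$ charges no such event.
- The *effective hypothesis* $H^{\rm eff}$ contains the non-negative measures under which every valid e-value has integral at most one.
- There is a valid, $Q_a$-almost surely positive e-value $\varepsilon^{\log}$, called *log-optimal*, such that
$$\mathrm E^{Q_a}[\varepsilon/\varepsilon^{\log}]\le Q_a(\mathcal X)\quad\text{for every valid }\varepsilon. \tag{1}$$

For (1), see their Theorem 2.6 or Koning (2024, Section 7.2).

### 2.2 The price of a statistic

A statistic is a measurable map $T:\mathcal X\to[0,\infty]$. A *randomized* statistic may also depend on an independent uniform variable, which is then included in all expectations.

**Definition 1.** The *price* $\pi_\alpha(T)$ is the infimum of all $C>0$ with the following property. For every $U\in\mathcal U_\alpha$ and every valid $\varepsilon$, there is a non-decreasing $f\ge0$ with
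$$\|f(T)\|\le C\qquad\text{and}\qquad \mathrm E^Q[U(f(T))]\ge \mathrm E^Q[U(\varepsilon)]. \tag{2}$$
The price $\pi_\alpha(T_1,\dots,T_s)$ of a collection is defined in the same way, where the reader may choose which $T_i$ to transform.

In words, $f(T)/C$ is a valid e-value, and it is as good as $\varepsilon$ once its evidence is multiplied by $C$. For a simple hypothesis, the results of Koning (2024, Section 5) give the likelihood ratio a price of at most one.

**Remark 1 (Monotonicity).** A real number can encode an entire data set, so the definition would be empty if $f$ were unrestricted. Monotonicity makes the price a property of the order in which $T$ ranks the possible data sets.

**Remark 2 (A logarithmic bound).** Let $\alpha<1$ and $n=\lceil\log_2(1/\alpha)\rceil$. Let $\tau_k$ be a most powerful $[0,1]$-valued test at level $2^{-k}$, with $\tau_0=1$. Such tests exist by Koning (2024, Section 7.1). Put $X=\max_{0\le k<n}2^{k+1}\tau_k$.

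For valid $\varepsilon$ and $t\in[2^k,2^{k+1}]$, the test $(\varepsilon\wedge t)/t$ has level at most $2^{-k}$. Hence $\mathrm E^Q[\varepsilon\wedge t]\le t\,\mathrm E^Q[\tau_k]\le \mathrm E^Q[X\wedge t]$. It follows that $X\succeq\varepsilon\wedge1/\alpha$, and so $\pi_\alpha(X)\le\|X\|\le2n$.

## 3 A universal Neyman–Pearson lemma

### 3.1 Existence

Theorem 1 is our main result. All proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $C$ such that every pair $(H,Q)$ admits a non-randomized statistic $T$ with the following properties.*

1. *For every $\alpha\in(0,1]$ and every valid e-value $\varepsilon$, there is a bounded non-decreasing $f\ge0$ with*
$$f(T)\succeq\varepsilon\wedge1/\alpha\qquad\text{and}\qquad\|f(T)\|\le C\sqrt{\log(e/\alpha)}.$$
*In particular, $\pi_\alpha(T)\le C\sqrt{\log(e/\alpha)}$ for every $\alpha$.*
2. *There is a measure $P^\circ\in H^{\rm eff}$, equivalent to $Q_a$, such that $T=dQ_a/dP^\circ$, $Q_a$-almost surely.*

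**Remark 3 (The form of $T$).** On a range of $n$ dyadic levels, the statistic has the form
$$\max\Big(K\bar\varepsilon,\ \max_l2^{l+1}1_{B_l}\Big).$$
Here $B_l$ is a powerful rejection region at level $2^{-l}$, and $\bar\varepsilon$ is a mixture of valid e-values. A reader pays for each region $B_l$ separately, according to the weight placed on it. Using the mixture costs $O(K)$, however many levels are involved.

We choose the mixture by a fixed-point argument, so that no reader needs a total weight above $O(n/K)$. The choice $K=\sqrt n$ balances the two costs.

**Remark 4.** The second claim follows by including $\varepsilon^{\log}$ in the maximum. We do not claim that $P^\circ$ is least favorable for any single utility.

### 3.2 Sharpness

The rate cannot be improved, even with randomization or several statistics.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\alpha\in(0,1]$ and every integer $s\ge1$, there is a pair $(H,Q)$, with $H$ and $\mathcal X$ finite, such that all randomized statistics $T_1,\dots,T_s$ satisfy*
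$$\pi_\alpha(T_1,\dots,T_s)\ge\frac{c\sqrt{\log(e/\alpha)}}{1+\log s}.$$

Taking $s=1$ and combining the two theorems gives the order of the worst-case price.

**Corollary 1.** *Uniformly in $\alpha\in(0,1]$, with or without randomization,*
$$\sup_{(H,Q)}\inf_T\pi_\alpha(T)\asymp\sqrt{\log(e/\alpha)}.$$

Theorem 2 also quantifies Koning's remark about reporting a family of likelihood ratios. To guarantee a price of $C_0$, one needs at least $\exp\big(c\sqrt{\log(e/\alpha)}/C_0-1\big)$ of them. The finer bound (7) in the proof shows that any fixed power of $\log(1/\alpha)$ statistics leaves the order of the price unchanged.

## 4 Applications to utility functions

### 4.1 Neyman–Pearson utility

Theorem 2 cannot be explained by the failure of most powerful tests to be nested. The standard doubling argument repairs that failure at bounded cost.

Indeed, take $\tau_k$ as in Remark 2 and an independent uniform variable $V$, and put $T'=\sup\{k:V\le\tau_k\}$. For $a\in(2^{-k-1},2^{-k}]$, the variable $1\{T'\ge k\}/a$ has norm at most $4$. Under the utility $z\wedge1/a$, it is as good as every valid e-value.

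The utilities in the proof of Theorem 2 are weighted sums of Neyman–Pearson utilities. One ordering can thus serve each summand within a constant factor, while no ordering serves all the sums.

### 4.2 Log utility

The log-optimal e-value is the obvious candidate for a universal statistic. Its price can be within a factor two of the bound $1/\alpha$ that holds for a constant statistic.

**Proposition 1.** *For every $\alpha\in(0,1)$, there is a pair $(H,Q)$ on four points with $\pi_\alpha(\varepsilon^{\log})\ge1/(2\alpha)$.*

This loss necessarily comes from rare events, since (1) gives $Q_a(\varepsilon>t\,\varepsilon^{\log})\le1/t$. In the example, it affects a reader who requires a small Type-II error.

### 4.3 Uncapped utility

The statistic in Theorem 1 does not depend on $\alpha$, so it also serves utilities without a cap. Define
$$w(z):=\sqrt{\log(e+z)}\,\big(\log\log(e^e+z)\big)^2,$$
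and read $z/w(z)$ as $\infty$ at $z=\infty$.

**Corollary 2.** *There is an absolute constant $c>0$ such that the statistic $T$ of Theorem 1 has the following property. For every valid $\varepsilon$, there is a non-decreasing $f$ such that $f(T)$ is valid and*
$$f(T)\succeq c\,\varepsilon/w(\varepsilon).$$

### 4.4 Step utility

A step utility is not concave, so the order $\succeq$ does not control it. A reader who is willing to randomize can nevertheless reproduce the entire distribution of a preferred e-value.

**Corollary 3.** *In Theorem 1, one can generate from $f(T)$ and an independent uniform variable a variable $W$ with $\|W\|\le C\sqrt{\log(e/\alpha)}$ that has the same $Q$-distribution as $\varepsilon\wedge1/\alpha$.*

## 5 Composite alternatives

For a composite alternative $\mathcal Q$, we define the price by replacing the utility comparison in (2) with
$$\inf_{Q\in\mathcal Q}\mathrm E^Q[U(f(T))]\ge\inf_{Q\in\mathcal Q}\mathrm E^Q[U(\varepsilon)].$$
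A constant statistic still has price at most $1/\alpha$. However, no logarithmic bound is possible.

**Theorem 3.** *Let $\alpha\le1/100$. There are a simple hypothesis and a finite alternative $\mathcal Q$, on a finite sample space, for which every randomized statistic has price at least*
$$\tfrac1{16}\big\lfloor(100\alpha)^{-1/6}\big\rfloor.$$

The proof finds a single $Q\in\mathcal Q$ under which $f(T)$ is worse than $\varepsilon$, without using $Q_s$. The bound therefore also applies to the relative criterion $\inf_Q\mathrm E^{Q_a}[U(f(T))-U(\varepsilon)]\ge0$ proposed by Koning (2024).

## 6 Discussion

The two kinds of compositeness affect the Neyman–Pearson lemma very differently. A composite hypothesis raises the worst-case price of one statistic from $1$ to order $\sqrt{\log(1/\alpha)}$. A composite alternative raises it to a power of $1/\alpha$.

Our results concern orders of growth in the worst case. The proof gives $C<8000$, so the bound in Remark 2 is numerically smaller at conventional levels. The fixed-point argument also does not provide an efficient algorithm.

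We leave open the best constant in Theorem 1, the exact dependence on $s$ in Theorem 2, and the exact exponent for composite alternatives.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We first reduce to finitely many competing e-values and prove a lemma on sequences. We then construct a statistic for one range of levels. Finally, we join the ranges.

For a bounded $X\ge0$ with quantile function $q_X$ under $Q$, define for $u\in[0,1]$
$$L_X(u):=\int_0^uq_X(v)\,dv=\min\{\mathrm E^Q[X\phi]:0\le\phi\le1,\ \mathrm E^Q[\phi]=u\}.$$
The two representations give the following standard facts.

- **(L1)** $L_X$ is convex in $u$. As a function of $X$, it is monotone, positively homogeneous and superadditive. Moreover, $|L_X-L_{X'}|\le \mathrm E^Q|X-X'|$.
- **(L2)** If $X$ and $X'$ are non-decreasing functions of one variable $Z$, then $L_{X+X'}=L_X+L_{X'}$ and $L_X(Q(Z<z))=\mathrm E^Q[X1\{Z<z\}]$.
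- **(L3)** If $L_X\ge L_{X'}$, then $X\succeq X'$, because $\mathrm E^Q[X\wedge t]=\min_u\{L_X(u)+t(1-u)\}$.

**Lemma 1 (Finitely many competitors).** *Let $\mathcal V$ be the set of valid e-values bounded by $N<\infty$. There are $\varepsilon_1,\dots,\varepsilon_J\in\mathcal V$ such that every $\varepsilon\in\mathcal V$ satisfies $L_\varepsilon\le L_{\varepsilon_j}+L_1$ for some $j$. Here $L_1(u)=u$.*

*Proof.* The functions $L_\varepsilon$, $\varepsilon\in\mathcal V$, are convex, $N$-Lipschitz and zero at the origin. Their uniform closure $\mathcal L$ is therefore compact.

We first show that each $L\in\mathcal L$ lies below some $L_\varepsilon$ with $\varepsilon\in\mathcal V$. Take $X_i\in\mathcal V$ with $L_{X_i}\to L$. By weak compactness in $L^2(Q)$ and Mazur's lemma, there are $\tilde X_i\in\mathrm{conv}(X_i,X_{i+1},\dots)$ that converge $Q$-almost surely. Define $\varepsilon=\liminf_i\tilde X_i$ everywhere. Fatou's lemma under each $P\in H$ gives $\varepsilon\in\mathcal V$, and (L1) gives $L_\varepsilon=\lim_iL_{\tilde X_i}\ge L$.

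Next, fix $L\in\mathcal L$. By convexity, $L(u)/u$ decreases to some $a\ge0$ as $u\downarrow0$. Choose $u_0>0$ with $L(u_0)/u_0\le a+1/2$, and let $L'\in\mathcal L$ be within $u_0/2$ of $L$. Then $L'(u)\le L(u)+u$ for $u\ge u_0$. For $0<u<u_0$,
$$L'(u)/u\le L'(u_0)/u_0\le a+1\le L(u)/u+1.$$
Hence $L'\le L+L_1$ on a neighborhood of $L$. Finitely many such neighborhoods cover $\mathcal L$, and we apply the first step to their centers. ∎

**Lemma 2 (Moving mass).** *Let $g\in[0,\infty)^d$. There are weights $y_1\ge\dots\ge y_d\ge0$ with $\sum_kg_ky_k\le d$ and the following property. Whenever $0\le m_k\le g_k$ for all $k$, there is a $v\in[0,2]^d$ with*
$$\sum_{i\le k}v_ig_i\ge\sum_{i\le k}m_i\quad\text{for all }k,\qquad\text{and}\qquad\sum_kv_k\le2\sum_km_ky_k.$$

*Proof.* The case $g=0$ is trivial. Leading zeros of $g$ can be given $v_k=0$ and the weight of the first non-zero entry. We may therefore assume $g_1>0$.

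Consider the greatest convex minorant of the partial sums $k\mapsto\sum_{i\le k}g_i$, $0\le k\le d$. Its linear pieces split $\{1,\dots,d\}$ into consecutive blocks. The slope $\gamma$ on a block is the average of $g$ over that block. These slopes are positive and increase from block to block. Every initial segment $I$ of a block satisfies $\sum_Ig_k\ge|I|\gamma$.

Set $y_k=1/\gamma$ on each block. Then $y$ is non-increasing and $\sum_kg_ky_k=d$.

Call an index *heavy* if $g_k\ge\gamma/2$. In an initial segment $I$, the other indices carry at most $|I|\gamma/2\le\frac12\sum_Ig_k$. Hence
$$2\sum_{k\in I\text{ heavy}}g_k\ \ge\ \sum_{k\in I}g_k\ \ge\ \sum_{k\in I}m_k. \tag{3}$$

Within a block, start from $v=0$. Raise the heavy coordinates to $2$ from left to right, stopping as soon as $\sum v_kg_k$ equals the total of $m$ over the block. By (3), this total is reached, and $\sum_Iv_kg_k\ge\sum_Im_k$ for every initial segment. Since only heavy indices are used, the sums over the block satisfy
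$$\sum v_k\le\frac2\gamma\sum v_kg_k=2\sum m_ky_k.$$
Summing over the blocks proves both claims. ∎

We now divide the levels into ranges. For $r\ge0$, put
$$n_r=256^r,\qquad K_r=\sqrt{n_r}=16^r,$$
and let $\mathcal V_r$ be the set of valid e-values bounded by $2^{n_r}$. For $r\ge1$, let $\mathcal S_r$ be the set of step functions
$$f(z)=\sum_{k=n_{r-1}}^{2n_r-1}v_k\,2^{k+1}\,1\{z\ge2^k\},\qquad0\le v_k\le2,\quad\sum_kv_k\le8K_r.$$

**Lemma 3 (One range of levels).** *Let $r\ge1$. There are a bounded valid e-value $\bar\varepsilon_r$ and events $B_l$, $n_{r-1}\le l<n_r$, with $\|1_{B_l}\|\le2^{-l}$, such that*
$$Z_r:=\max\Big(K_r\bar\varepsilon_r,\ \max_{n_{r-1}\le l<n_r}2^{l+1}1_{B_l}\Big)$$
*has the following property. For every $\varepsilon\in\mathcal V_r$, there are $f\in\mathcal S_r$ and $\xi\in\mathcal V_{r-1}$ with*
$$L_\varepsilon\le L_{f(Z_r)}+8L_\xi.$$

*Proof.* Write $n=n_r$, $n'=n_{r-1}$, $K=K_r$ and $M=2^{n'}$.

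*The candidates.* Take $\varepsilon_1,\dots,\varepsilon_J$ from Lemma 1 for $\mathcal V_r$, and put $\eta_j=(\varepsilon_j-M)^+$. Among the events $\{\varepsilon_j>2^l\}$, $j\le J$, let $B_l$ be one with the largest $Q$-probability. Markov's inequality gives $\|1_{B_l}\|\le2^{-l}$.

For $\lambda$ in the probability simplex $\Delta_J$ and $f\in\mathcal S_r$, define
$$Z_\lambda=\max\Big(K\sum_j\lambda_j\eta_j,\ \max_l2^{l+1}1_{B_l}\Big),\qquad X_{\lambda,f}=\frac4K(Z_\lambda\wedge M)+f(Z_\lambda).$$
Note that $Z_\lambda<2^{2n}$. We claim that, for all $j$, $\lambda$ and $t\ge0$,
$$Q(\eta_j>t)\le Q(Z_\lambda>t)\qquad\text{and}\qquad Q(\eta_j>0)\le Q(Z_\lambda\ge M). \tag{4}$$
The second inequality follows from $Q(\eta_j>0)\le Q(B_{n'})$, and it implies the first for $t<M$. If $2^l\le t<2^{l+1}$ with $n'\le l<n$, then $Q(\eta_j>t)\le Q(B_l)\le Q(Z_\lambda>t)$. For $t\ge2^n$, the left-hand side is zero.

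Define
$$F_j=\{\lambda\in\Delta_J:L_{\eta_j}\le L_{X_{\lambda,f}}\text{ for some }f\in\mathcal S_r\}.$$
By the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point if they are closed and every $\lambda$ belongs to some $F_j$ with $\lambda_j>0$. We verify both conditions.

*The sets are closed.* Let $\lambda^i\in F_j$ converge to $\lambda$, with corresponding step functions $f_i$. Along a subsequence, the coefficients of $f_i$ converge to those of some $f\in\mathcal S_r$. The thresholds in $\mathcal S_r$ are non-strict, so $\limsup_iX_{\lambda^i,f_i}\le X_{\lambda,f}$ pointwise.

These variables are uniformly bounded. For $0\le\phi\le1$ with $\mathrm E^Q[\phi]=u$, the reverse Fatou lemma therefore gives
$$\mathrm E^Q[X_{\lambda,f}\,\phi]\ge\limsup_i\mathrm E^Q[X_{\lambda^i,f_i}\,\phi]\ge L_{\eta_j}(u).$$
Hence $\lambda\in F_j$.

*The covering condition.* Fix $\lambda$, and write $Z=Z_\lambda$ and $u_k=Q(Z<2^k)$, so that $u_{2n}=1$. For $n'\le k<2n$, put
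$$g_k=L_Z(u_{k+1})-L_Z(u_k),\qquad m^j_k=L_{\eta_j}(u_{k+1})-L_{\eta_j}(u_k).$$
By (4), we have $0\le m^j_k\le g_k$ and $L_{\eta_j}(u_{n'})=0$.

Let $b=L_Z(u_{n'})$. We extend $g$ by placing $2n$ entries equal to $b/(2n)$ in front of it, and extend each $m^j$ by $2n$ zeros in the same way. The extended sequences have length at most $4n$.

By (L1), $K\sum_j\lambda_jL_{\eta_j}\le L_Z$. Every partial sum of $K\sum_j\lambda_jm^j$ is therefore at most the corresponding partial sum of $g$. Let $y$ be the weights from Lemma 2 for the extended sequence $g$. They are non-negative and non-increasing, so summation by parts gives
$$K\sum_j\lambda_j\sum_km^j_ky_k\le\sum_kg_ky_k\le4n=4K^2.$$
Some $j$ with $\lambda_j>0$ thus has $\sum_km^j_ky_k\le4K$. For this $m^j$, Lemma 2 gives a vector $v$ whose entries sum to at most $8K$.

Let $f\in\mathcal S_r$ have the coefficients $v_{n'},\dots,v_{2n-1}$, and write $X=X_{\lambda,f}$. The $2n$ added entries contribute at most $8K\cdot b/(2n)=4b/K$ to the partial sums of $v_ig_i$. Moreover, $X=4Z/K$ on $\{Z<M\}$, and $X\ge v_iZ$ on $\{2^i\le Z<2^{i+1}\}$. By (L2) and Lemma 2,
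$$L_X(u_{k+1})=\mathrm E^Q[X1\{Z<2^{k+1}\}]\ge\frac{4b}K+\sum_{i=n'}^kv_ig_i\ge L_{\eta_j}(u_{k+1}).$$

On $[0,u_{n'}]$, we have $L_{\eta_j}=0\le L_X$. On each $[u_k,u_{k+1}]$, the function $L_X$ is affine, because $X$ is constant on $\{2^k\le Z<2^{k+1}\}$. Since $L_{\eta_j}$ is convex, the inequalities at the endpoints extend to the whole interval. Hence $\lambda\in F_j$.

*Conclusion.* Let $\lambda$ be a common point of the sets $F_j$. Put $\bar\varepsilon_r=\sum_j\lambda_j\eta_j$, so that $Z_r=Z_\lambda$. Given $\varepsilon\in\mathcal V_r$, choose $j$ by Lemma 1 and $f$ from the definition of $F_j$. Define
$$\xi=\frac18\Big(1+\varepsilon_j\wedge M+\frac4K(Z_r\wedge M)\Big).$$
Then $\xi\le M$. Also $\|Z_r\wedge M\|\le K+M\sum_{l\ge n'}2^{-l}=K+2$, so $\|\xi\|\le(6+8/K)/8\le1$. Thus $\xi\in\mathcal V_{r-1}$. Finally, (L2) and (L1) give
$$\begin{aligned}L_\varepsilon&\le L_1+L_{\varepsilon_j\wedge M}+L_{\eta_j}\\&\le L_1+L_{\varepsilon_j\wedge M}+\tfrac4KL_{Z_r\wedge M}+L_{f(Z_r)}\ \le\ 8L_\xi+L_{f(Z_r)}.\qquad∎\end{aligned}$$

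*Proof of Theorem 1.* Apply Lemma 3 for every $r\ge1$. This defines $B_l$ for every $l\ge1$. Put
$$W_r=K_r\bar\varepsilon_r\,1\{K_r\bar\varepsilon_r\ge2^{n_{r-1}}\},\qquad T=\max\Big(\varepsilon^{\log},\ \sup_{r\ge1}W_r,\ \sup_{l\ge1}2^{l+1}1_{B_l}\Big).$$

Fix $f\in\mathcal S_r$. It vanishes below $2^{n_{r-1}}$, and $T\ge Z_r$ on $\{Z_r\ge2^{n_{r-1}}\}$. Hence $f(Z_r)\le f(T)$.

We next bound $\|f(T)\|$. For fixed $k$, every term of sufficiently large index in the definition of $T$ is either zero or above $2^k$. So $T\ge2^k$ only if one of these terms is at least $2^k$. It follows that
$$f(T)\le f(\varepsilon^{\log})+\sum_{\rho\ge1}f(W_\rho)+\sum_{l\ge1}f(2^{l+1})1_{B_l}.$$
We bound the terms using $f(z)\le8z$ and $f\le2^{2n_r+2}$.

- The first term has norm at most $8$.
- The terms with $\rho\le r+1$ have total norm at most $8\sum_{\rho\le r+1}K_\rho\le137K_r$.
- By Markov's inequality, the terms with $\rho\ge r+2$ have total norm at most $\sum_{\rho\ge r+2}2^{2n_r+2}K_\rho2^{-n_{\rho-1}}\le\sum_{\rho\ge1}2^{-\rho}=1$.
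- The last sum has norm at most $\sum_kv_k2^{k+1}\sum_{l\ge k-1}2^{-l}=8\sum_kv_k\le64K_r$.

Since $K_r\ge16$, we obtain $\|f(T)\|\le202K_r$.

We now show by induction that every $\varepsilon\in\mathcal V_r$ admits a bounded non-decreasing $h\ge0$ with
$$L_\varepsilon\le L_{h(T)}\qquad\text{and}\qquad\|h(T)\|\le404K_r. \tag{5}$$
For $r=0$, take $h\equiv2$. For $r\ge1$, take $f$ and $\xi$ from Lemma 3, and let $h'$ satisfy (5) for $\xi\in\mathcal V_{r-1}$. Then $h=f+8h'$ satisfies $L_\varepsilon\le L_{h(T)}$ by (L1), and
$$\|h(T)\|\le202K_r+8\cdot404K_{r-1}=404K_r.$$

Given $\alpha$, let $r$ be the least index with $2^{n_r}\ge1/\alpha$. Then either $r=0$ or $K_r\le16\sqrt{\log_2(1/\alpha)}$. Applying (5) and (L3) to $\varepsilon\wedge1/\alpha$ proves the first claim, with $C=404\cdot16/\sqrt{\log2}<8000$.

For the second claim, fix $P\in H$. By Markov's inequality and the Borel–Cantelli lemma, only finitely many of the variables $W_r$ and $1_{B_l}$ are non-zero, $P$-almost surely. Hence $T<\infty$ almost surely under every $P\in H$, and so under $Q_a$. Also $T\ge\varepsilon^{\log}>0$, $Q_a$-almost surely.

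The measure $dP^\circ=T^{-1}dQ_a$ is therefore equivalent to $Q_a$. For every valid $\varepsilon$, (1) gives
$$\mathrm E^{P^\circ}[\varepsilon]\le \mathrm E^{Q_a}[\varepsilon/\varepsilon^{\log}]\le1.$$
Thus $P^\circ\in H^{\rm eff}$. ∎

### A.2 Proof of Theorem 2

We build $m^2$ cells at different levels, each containing two points. Every reader cares about $m$ cells and favors one point in each. A statistic must rank the two points of every cell, and some reader is bound to disagree with many of these rankings.

*Proof.* Suppose that $\log_2(1/\alpha)\ge8$, and let $m$ be the largest prime with $2m^2\le\log_2(1/\alpha)$. Bertrand's postulate gives $\log_2(1/\alpha)<8m^2$. Suppose also that $s\le e^{m/8}/2$.

If either supposition fails, the claimed bound is at most one for small enough $c$. It then holds on a one-point sample space, by taking $U(z)=z\wedge1$ and $\varepsilon=1$.

Put $D=3+\lfloor\log s/\log m\rfloor$, so that $m^D>sm^2$.

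*The sample space.* Identify the field $\mathbb F_m$ with $\{0,\dots,m-1\}$. A *cell* is a pair $(a,b)\in\mathbb F_m^2$. Its *scale* is the integer $k(a,b)=2ma+b<2m^2$.

The sample space contains two points $(a,b,\pm)$ for each cell, and one further point $o$. Let $Q(o)=0$, and let $Q(a,b,\pm)$ be proportional to $33^{k(a,b)}$. The points of scale below $k$ then have total mass at most $1/16$ times that of one point of scale $k$.

*The readers.* A *reader* is a polynomial $p$ over $\mathbb F_m$ with degree at most $D$ and zero constant term. There are $m^D$ readers. For each $a\in\mathbb F_m$, reader $p$ has a sign $\sigma_{p,a}\in\{+,-\}$.

A *pattern* $\chi$ assigns a sign to every cell. We say that $p$ *loses* $a$ under $\chi$ if $\chi(a,p(a))\ne\sigma_{p,a}$. We choose the signs so that the following holds:
$$\text{for any $s$ patterns, some reader loses at least $m/4$ indices under each of them.} \tag{6}$$

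To see that this is possible, draw the signs independently and uniformly, and fix $s$ patterns. By Hoeffding's inequality, a given reader loses fewer than $m/4$ indices under one of them with probability at most $se^{-m/8}\le1/2$. This happens to all readers with probability at most $2^{-m^D}$. There are $2^{sm^2}<2^{m^D}$ choices of $s$ patterns, so (6) holds with positive probability.

*The hypothesis.* Write $k_{p,a}=k(a,p(a))$. Let $x^+_{p,a}=(a,p(a),\sigma_{p,a})$, and let $x^-_{p,a}$ be the other point of that cell. Define
$$P_p(x^-_{p,a})=\frac{2^{-k_{p,a}}}{4D},\qquad a\in\mathbb F_m,$$
with the remaining mass on $o$. Let $H$ consist of the measures $P_p$.

Let $A_{p,a}$ contain $x^+_{p,a}$ and all points of scale above $k_{p,a}$. Reader $p$ has the e-value and utility
$$\varepsilon_p=\max_a2^{k_{p,a}}1_{A_{p,a}},\qquad U_p(z)=\sum_a\frac{(2^{-k_{p,a}}z)\wedge1}{Q(x^+_{p,a})}.$$
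Since $2^{k_{p,a}}\le1/\alpha$, we have $U_p\in\mathcal U_\alpha$.

*Validity.* For readers $p$ and $q$,
$$4D\,\mathrm E^{P_q}[\varepsilon_p]\le\sum_{a,a'}2^{k_{p,a'}-k_{q,a}}\,1\{x^-_{q,a}\in A_{p,a'}\}.$$
The terms with $a'>a$ vanish. For $a'<a$, the exponent is at most $m-1-2m(a-a')$, so these terms sum to at most $m2^{-m}\le1$.

The terms with $a'=a$ vanish if $p=q$. If $p\ne q$, a non-zero term equals $2^{-d}$ for the integer $d=q(a)-p(a)\ge0$. For each $d$, the polynomial $q-p-d$ is non-zero and so has at most $D$ roots. These terms therefore sum to at most $2D$.

Hence $\|\varepsilon_p\|\le(2D+1)/(4D)\le1$.

*The lower bound.* Each randomized statistic $T_i$ has a distribution at each sample point, of which we fix a median. It defines a pattern by selecting in each cell the point with the larger median, with ties broken arbitrarily. Let $p$ be the reader given by (6).

Suppose that $X=f(T_i)$, with $f\ge0$ non-decreasing, satisfies $\mathrm E^Q[U_p(X)]\ge \mathrm E^Q[U_p(\varepsilon_p)]$. Put $\psi_a=(2^{-k_{p,a}}f)\wedge1$. Let $h^\pm_a$ be the mean of $\psi_a(T_i)$ at the point $x^\pm_{p,a}$.

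If $p$ loses $a$, the medians $\mu^\pm$ at these two points satisfy $\mu^+\le\mu^-$. In that case,
$$h^+_a\le\tfrac12+\tfrac12\psi_a(\mu^+)\le\tfrac12+\tfrac12\psi_a(\mu^-)\le\tfrac12+h_a^-.$$

Consider the contribution of the $a$-th summand of $U_p$ to $\mathrm E^Q[U_p(X)-U_p(\varepsilon_p)]$. Points of higher scale contribute at most zero, as $\varepsilon_p$ attains the cap there. The cell itself contributes at most $h_a^+-1+h_a^-$. Points of lower scale contribute at most $1/16$.

Since $h_a^+\le1$ for all $a$, and at least $m/4$ indices are lost,
$$0\le\sum_a\Big(h^+_a-1+h^-_a+\frac1{16}\Big)\le2\sum_ah^-_a-\frac m8+\frac m{16}.$$
Thus $\sum_ah^-_a\ge m/32$, and
$$\|X\|\ge \mathrm E^{P_p}[X]\ge\frac1{4D}\sum_ah^-_a\ge\frac{m}{128\,(3+\lfloor\log s/\log m\rfloor)}. \tag{7}$$
As $D\le3(1+\log s)$ and $8m^2>\log_2(1/\alpha)\ge8$, this proves the theorem. ∎

### A.3 Proof of Proposition 1

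*Proof.* Let $\mathcal X=\{x_0,x_1,x_2,x_3\}$ and $H=\{P,\delta_{x_3}\}$, where
$$P=(1-\alpha,\ \alpha/2,\ \alpha/2,\ 0),\qquad Q=(0,\ 1-\alpha/2,\ \alpha/4,\ \alpha/4).$$
The two validity constraints involve disjoint sets of points. Maximizing the expected logarithm on each gives
$$\varepsilon^{\log}(x_2)=\frac2{4-\alpha}<1=\varepsilon^{\log}(x_3).$$
Every non-decreasing function $X$ of $\varepsilon^{\log}$ therefore has $X(x_2)\le X(x_3)\le\|X\|$.

Under the utility $z\wedge1/\alpha$, the expected utility of $X$ is at most $Q(x_1)/\alpha+\alpha\|X\|/2$. The valid e-value $1_{\{x_1,x_2\}}/\alpha$ attains $Q(x_1)/\alpha+1/4$. Matching it requires $\|X\|\ge1/(2\alpha)$. ∎

### A.4 Proof of Corollary 2

*Proof.* For $r\ge0$, let $h_r$ satisfy (5) for $\varepsilon\wedge2^{n_r}$. Put $c_r=1/(808(r+1)^2K_r)$ and $f=\sum_rc_rh_r$. Then $\|f(T)\|\le\frac12\sum_r(r+1)^{-2}\le1$.

By (L1)–(L3), each partial sum of $\sum_rc_rh_r(T)$ dominates, in the order $\succeq$, the corresponding partial sum of $\sum_rc_r(\varepsilon\wedge2^{n_r})$. Monotone convergence gives
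$$f(T)\succeq\psi(\varepsilon),\qquad\psi(z):=\sum_rc_r(z\wedge2^{n_r}).$$

For finite $z$, let $r$ be the least index with $z\le2^{n_r}$. Then $r=0$ or $256^{r-1}<\log_2z$. In both cases, $(r+1)^2K_r$ is at most an absolute multiple of $w(z)$. Hence $\psi(z)\ge c_rz\ge cz/w(z)$. Finally, $\psi(\infty)=\infty$. ∎

### A.5 Proof of Corollary 3

*Proof.* We use the theorem of Strassen (1965) for the increasing concave order; see also Shaked and Shanthikumar (2007, Section 4.A). If $X\succeq X'$ are bounded, it provides a Markov kernel $\kappa$ that maps the $Q$-law of $X$ to that of $X'$, with $\int z\,\kappa(x,dz)\le x$ for almost every $x$.

Apply this to $X=f(T)$ and $X'=\varepsilon\wedge1/\alpha$, and set $\kappa(x,\cdot)=\delta_0$ on the exceptional set. Draw $W$ from $\kappa(f(T),\cdot)$. Then $W$ has the required distribution under $Q$, and $\mathrm E^P[W]\le \mathrm E^P[f(T)]$ for every $P\in H$. ∎

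### A.6 Proof of Theorem 3

We construct $m$ readers, each with a different worst-case alternative. Each reader needs a large e-value at one particular point. The reader whose point is ranked last must then pay for all $m$ points.

*Proof.* Put $m=\lfloor(100\alpha)^{-1/6}\rfloor$, $t=10m^3$ and $N=t^2\le1/\alpha$. Let $\mathcal X=\{o,a,b_1,\dots,b_m,\star\}$ and $H=\{P\}$, where
$$P(a)=\frac1{2t},\qquad P(b_i)=\frac1{4N},\qquad P(\star)=0.$$
The remaining mass, which is at least $1/2$, lies on $o$.

For $i=1,\dots,m$, put $\theta_i=2+i/m$ and
$$Q_i(o)=\frac{2\theta_i}{10},\qquad Q_i(a)=\frac{9-\theta_i^2}{10},\qquad Q_i(b_i)=\frac1{10m^2}.$$
These masses sum to at most one, and the remainder lies on $\star$. Let $\mathcal Q=\{Q_1,\dots,Q_m\}$.

Let $\ell_j$ interpolate linearly between $\ell_j(0)=\theta_j$, $\ell_j(t)=1$ and $\ell_j(N)=0$, and vanish beyond $N$. This function is convex, so $-\ell_j\in\mathcal U_\alpha$. It satisfies
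$$\ell_j(z)\ge\theta_j-2z/t\qquad\text{and}\qquad\ell_j(z)\ge1-z/N. \tag{8}$$

Let $\varepsilon_j$ equal $0$ at $o$, $N$ at $b_j$ and $\star$, and $t$ elsewhere. It is valid, since $\mathrm E^P[\varepsilon_j]\le\frac12+\frac14+\frac m{4t}\le1$. For every $i$,
$$10\,\mathrm E^{Q_i}[\ell_j(\varepsilon_j)]=9+\theta_j^2-(\theta_i-\theta_j)^2+m^{-2}1\{i\ne j\}\le9+\theta_j^2. \tag{9}$$

Now let $T$ be a randomized statistic, and fix a median $\mu_i$ of $T$ at each $b_i$. Choose $j$ with the smallest median. Suppose that $X=f(T)$, with $f\ge0$ non-decreasing, has $\|X\|=C<m/16$.

At every $b_i$, we have $X\ge f(\mu_j)$ with probability at least $1/2$. Hence $mf(\mu_j)/(8N)\le C$, which gives $f(\mu_j)<N/2$. At $b_j$, we have $X\le f(\mu_j)$ with probability at least $1/2$. By (8), the mean of $\ell_j(X)$ at $b_j$ therefore exceeds $1/4$.

The mean of $X$ is at most $2C$ at $o$ and at most $2Ct$ at $a$. By (8), the mean of $\ell_j(X)$ is at least $\theta_j-4C/t$ at $o$ and at least $1-2C/t$ at $a$. Combining the three points,
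$$10\,\mathrm E^{Q_j}[\ell_j(X)]>9+\theta_j^2-\frac{40C}t+\frac1{4m^2}>9+\theta_j^2.$$
By (9), the worst-case expected utility of $X$ under $-\ell_j$ is below that of $\varepsilon_j$. The price of $T$ is therefore at least $m/16$. ∎
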